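# Analytic shape sensitivities and existence of optimal Stokesian peristaltic pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar peristaltic pumps with inextensible walls that minimize the viscous power loss at prescribed volume and flow rate. First-order shape derivatives of these functionals are known for smooth walls. We prove that the functionals are real analytic on the energy space of walls, which contains non-Lipschitz shapes. We obtain their derivatives of all orders and the principal part of the Hessian, and apply these to the optimization problem itself. A global minimizer exists whenever the least power loss is below $4\pi\mu c^2$, where $\mu$ is the viscosity and $c$ the wave speed. Among channels without overhangs, one exists at every flow rate between zero and that of total occlusion. For small flow rates the minimizer is unique, symmetric and analytic.

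## 1. Introduction

A wave traveling along the walls of a channel drives fluid even when no pressure difference is applied. This mechanism, *peristalsis*, is common in physiology and in microfluidic devices [13]. Its classical analysis rests on expansions in the amplitude or slope of the wave [7, 21], and the pumping efficiency has been optimized at leading order in the amplitude [9].

At finite amplitude, optimal waves have been sought numerically, starting with Walker and Shelley [22]; see also [16] for the related swimming sheet. For Stokes flow between smooth inextensible walls, Bonnet, Liu and Veerapaneni [5] expressed the first shape derivatives of the power loss and the flow rate as boundary integrals. Their formulas were extended to particle-carrying flows in [6]. Second derivatives are left aside in [5], and we know of no existence, regularity or uniqueness theorem for the optimal pump. General results on the dependence of viscous flows on Lipschitz domain transformations [3, 8] do not fill this gap. The wall velocity is proportional to the unit tangent, so an arbitrarily small Lipschitz deformation can make the power loss infinite.

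Our aim is to extend the sensitivity results of [5] to all orders and to the natural class of finite-energy walls, and then to use them to find global minimizers. We prove the following.

- The functionals are real analytic on the class of channels whose tangent angle lies in $H^{1/2}$. Their derivatives are explicit (Proposition 4), and the Hessian of the Lagrangian is a coercive form plus a compact one (Proposition 6).
- An optimal pump exists if the least power loss is below $4\pi\mu c^2$. This holds for any mean width and any volume transported per period, once the wavelength is long enough. Without overhangs, no bound on the power loss is needed (Proposition 12).
- Below that threshold, for almost every flow rate, optimal walls that do not touch themselves are analytic (Proposition 14).
- For small flow rates the optimal pump is unique up to translation, and we determine its shape (Proposition 16).

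The key observation is that, in conformal coordinates and in the frame attached to them, the Stokes operator is *affine* in the gradient of the tangent angle. Several ingredients come from elsewhere. Conformal maps were used for planar Stokes swimming in [19]. Our walls are periodic analogues of Weil–Petersson curves [4, 20]. Control of a conformal factor or a phase below an energy threshold goes back to [12, 15, 17], and averaging over target points to [10]. We also use Angenent's parameter trick [1] and, as a test shape, the hairpin domain of [11].

Section 2 formulates the problem and Section 3 derives the shape sensitivities. Section 4 gives a priori estimates, which Section 5 applies to optimal shapes. Section 6 concludes, and the longer auxiliary proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Wall motion and shape functionals

We use the model of [5], in units where $\mu=c=1$ and the wavelength is $2\pi$, and we identify $\mathbb R^2$ with $\mathbb C$. In the wave frame, $\Omega$ is one period of the channel. Its walls $\Gamma^\pm$ have lengths $\ell^\pm$ and slide leftwards along themselves at the speeds $U^\pm=\ell^\pm/2\pi\ge1$.

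The Stokes velocity $u$, whose pressure is periodic, minimizes the dissipation among periodic divergence-free fields with these wall values. With $D[u]$ the strain rate, the power loss, volume and flow rate are
$$J=2\int_\Omega|D[u]|^2,\qquad V=|\Omega|,\qquad Q=\frac1{2\pi}\int_\Omega(u_1+1).\tag{1}$$

### 2.2. Conformal parametrization of shapes

Every channel is the image of a strip $\{\zeta=\xi+i\eta:|\eta|<m\}$ under a conformal map with $\Phi(\zeta+2\pi)=\Phi(\zeta)+2\pi$. Let $S$ be this strip modulo $2\pi$. A simple periodic curve has turning number zero, so
$$\Phi'=e^g,\qquad g=r+i\theta,\qquad \rho:=|\Phi'|=e^r,$$
with $g$ holomorphic and periodic. On $\partial S$, $\theta$ is the tangent angle of the walls.

We write $(f,h)=\operatorname{Re}\int_Sf\bar h$, with norm $\|\cdot\|$, and $d=m-|\eta|$. Means over horizontal lines are denoted by $\langle\cdot\rangle$, and those over $\eta=\pm m$ by $\langle\cdot\rangle_\pm$. Thus $\langle\Phi'\rangle=1$ and $U^\pm=\langle\rho\rangle_\pm$.

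Let $X$ be the real Hilbert space of complex sequences $(a_n)_{n\ne0}$ with $\|a\|_X^2=\sum|n||a_n|^2<\infty$. We set
$$g_0=\sum_{n\neq0}a_ne^{-|n|m}e^{in\zeta},\qquad g=g_0-\log\langle e^{g_0}\rangle,\tag{2}$$
so that
$$K:=\|g'\|^2=\|\nabla\theta\|^2=\pi\sum|n||a_n|^2(1-e^{-4|n|m}).\tag{3}$$
A shape is identified with a point $\Omega=(m,a)$ of the open set
$$\mathcal M=\{(m,a)\in(0,\infty)\times X:\langle e^{g_0}\rangle\ne0\}.$$
Horizontal translations act by $(\tau_ta)_n=e^{int}a_n$.

The set $\mathcal O\subset\mathcal M$ of *admissible* shapes consists of those for which $\Phi$ is injective on the open strip. A shape is *contact-free* if $\Phi$ is injective on the closed strip. For $\pi/2\le\alpha<\pi$, we let $\mathcal O_\alpha\subset\mathcal O$ be the set on which a branch of $\theta$ satisfies $|\theta|\le\alpha$. Thus $\mathcal O_{\pi/2}$ consists of the channels without overhangs.

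Fields on different strips are compared at fixed $(\xi,y)$, where $y=\eta/m$. We write $\Omega_k\rightharpoonup\Omega$ if $m_k\to m$ and $a_k\rightharpoonup a$.

### 2.3. Weak formulation of forward problem

Let $U(\eta)$ be the affine function with $U(\pm m)=U^\pm$, and let $U_*=\min U^\pm$. We write the velocity as
$$u\circ\Phi=-w,\qquad w=e^{i\theta}W,\qquad W=U+Z.$$
The wall condition then reads $Z\in H_0^1=H^1_0(S;\mathbb C)$. Let $2\partial=\partial_\xi-i\partial_\eta$, and let $\omega=(\operatorname{curl}u)\circ\Phi$ be the vorticity. Then
$$\mathcal DW:=2\partial W+g'W=e^{-i\theta}\,2\partial w=\rho^{-1}\,2\partial(\rho W)=-\rho\big((\operatorname{div}u)\circ\Phi+i\omega\big).\tag{4}$$
We call $W$ *solenoidal* if $\operatorname{Re}\mathcal DW=0$, that is, if $\operatorname{div}(\rho W)=0$.

The coefficient $g'$ is only square integrable. It is controlled by the next lemma, proved in Sec. A.1.

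**Lemma 1.** *Let $C$ denote constants depending only on an upper bound for $m$.*

*(a) If $f\in L^2(S)$ is holomorphic, then $d|f|\le C\|f\|$, and $d|f|\to0$ uniformly as $d\to0$. The map $Y\mapsto fY$ is compact from $H^1_0$ to $L^2$, and $\|fY\|\le C\|f\|\|\nabla Y\|$.*

*(b) $\|\nabla Y\|\le(1+C\sqrt K)\|\mathcal DY\|$ for $Y\in H^1_0$.*

*(c) The maps $\Omega\mapsto g'\in L^2$, $\Omega\mapsto dg'\in L^\infty$ and $\Omega\mapsto\mathcal D\in\mathcal L(H^1_0,L^2)$ are real analytic on $\mathcal M$. For $p<\infty$, the maps $\Omega\mapsto\rho^{\pm1},(\Phi')^{\pm1}$ into $L^p(S)$ and $L^p(\partial S)$ are real analytic, and they take weakly convergent sequences to strongly convergent ones.*

The forward problem is to find $W\in U+H^1_0$ and $T\in L^2$ such that
$$\mathcal DW=i\operatorname{Im}T,\qquad (T,\mathcal DY)=0\quad\forall Y\in H^1_0,\qquad (T,\rho)=0.\tag{5}$$
The second equation says that $T/\rho$ is holomorphic. In fact $T=\rho(p-i\omega)$, where $p$ is the zero-mean pressure.

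**Lemma 2.** *For $\Omega\in\mathcal M$, problem (5) has a unique solution, and $(Z,T)\in H^1_0\times L^2$ depends analytically on $\Omega$. The field $W$ is the unique minimizer of $\|\mathcal DW\|$ among solenoidal fields in $U+H^1_0$. The functionals (1) are*
$$J=\|\mathcal DW\|^2=\|\nabla w\|^2,\qquad V=\|\rho\|^2,\qquad 2\pi Q=(\rho,\rho-W).\tag{6}$$

The proof is in Sec. A.2. For shapes outside $\mathcal O$, we take (6) as the definition of the functionals. The next lemma shows that the class $\mathcal O$ is dictated by the problem.

**Lemma 3.** *A channel with $C^1$ walls admits an $H^1$ velocity field with the prescribed wall values if and only if it belongs to $\mathcal O$.*

*Proof.* By Lindelöf's theorem [18, Thm. 3.2], $\theta$ is continuous on $\bar S$. If such a field exists, its pullback has finite Dirichlet integral, so $e^{i\theta}\in H^{1/2}(\partial S)$. For nearby boundary points, $|\theta(\zeta)-\theta(\zeta')|\le2|e^{i\theta(\zeta)}-e^{i\theta(\zeta')}|$. Hence $\theta\in H^{1/2}(\partial S)$ and $K<\infty$. The converse follows from Lemma 2. ∎

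The class $\mathcal O$ also contains shapes with unbounded $\theta$, whose walls spiral and are not Lipschitz.

### 2.4. Optimization problem

For a fixed volume $V_0=4\pi b$, where $b$ is the mean half-width, the problem of [5] is
$$j(Q_0)=\inf\{J(\Omega):\ \Omega\in\mathcal O,\ V(\Omega)=V_0,\ Q(\Omega)=Q_0\}.\tag{7}$$
For $Q_0=0$ it is solved by the flat channel $(b,0)$.

## 3. Shape sensitivities

### 3.1. Shape derivatives of power loss and flow rate

A dot denotes the derivative in a direction $(\dot m,\dot a)\in\mathbb R\times X$, at fixed $(\xi,y)$. The geometric quantities satisfy
$$\dot\rho=\rho\operatorname{Re}\dot g,\qquad \dot U^\pm=\langle\dot\rho\rangle_\pm,\qquad \dot{\mathcal D}=i\frac{\dot m}m\partial_\eta+\partial_\xi\dot g .$$
As in [5], the flow rate calls for one adjoint state. It is the pair $(\hat W,\hat T)\in H^1_0\times L^2$ with
$$\mathcal D\hat W=i\operatorname{Im}\hat T,\qquad(\hat T,\mathcal DY)=(\rho,Y)\quad\forall Y\in H^1_0,\qquad(\hat T,\rho)=0,\tag{8}$$
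which exists and is unique by Sec. A.2.

**Proposition 4.** *The functionals $J,Q,V$ are real analytic on $\mathcal M$. With $G=\dot{\mathcal D}W+\mathcal D\dot U$, their first derivatives are*
$$\dot V=\frac{\dot m}mV+2(\rho,\dot\rho),\qquad \dot J=\frac{\dot m}mJ+2(T,G),\tag{9}$$
$$2\pi\dot Q=2\pi\frac{\dot m}mQ+(\dot\rho,2\rho-W)-(\rho,\dot U)+(\hat T,G)+(T,\dot{\mathcal D}\hat W).\tag{10}$$
*Along a line $(m,a+t\dot a)$, set $f=\dot g'$. The Taylor coefficients of $W$, $T$ and $U$ satisfy, for $k\ge1$,*
$$W_k-U_k\in H^1_0,\qquad\mathcal DW_k-i\operatorname{Im}T_k=-fW_{k-1},\qquad (T_k,\mathcal DY)=-(T_{k-1},fY)\quad\forall Y\in H^1_0.\tag{11}$$
*Together with the expansion of $(T,\rho)=0$, these equations determine all coefficients of the flow, and hence by (6) those of $J$ and $Q$. In particular,*
$$\ddot J=2\|\operatorname{Im}\dot T\|^2+2(T,\mathcal D\ddot U+2f\dot W).\tag{12}$$

*Proof.* Analyticity follows from Lemmas 1 and 2. The terms in $\dot m/m$ come from the area element $m\,d\xi\,dy$.

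The derivative $\mathcal D\dot Z+G$ of $\mathcal DW$ is purely imaginary. Therefore
$$(\mathcal DW,\mathcal D\dot Z+G)=(T,\mathcal D\dot Z+G)=(T,G),$$
which gives (9). For (10), we use (8) and the derivatives of the first two equations in (5):
$$(\rho,\dot Z)+(\hat T,G)=(\hat T,\mathcal D\dot Z+G)=(\operatorname{Im}\hat T,\operatorname{Im}\dot T)=(\dot T,\mathcal D\hat W)=-(T,\dot{\mathcal D}\hat W).$$
Inserting this in the derivative of $(\rho,\rho-W)$ gives (10).

Along the line, the operator is exactly $\mathcal D+tf$, whence (11). Finally, the second derivative $\mathcal D\ddot W+2f\dot W$ of $\mathcal DW$ is purely imaginary and $(T,\mathcal D\ddot Z)=0$. This gives (12). ∎

**Remark 1.** Finite sequences are dense in $X$. Hence (9) and (10) give the unique continuous extension of the derivatives that [5] computes on smooth walls. Every order in (11) requires one solve with the same operator.

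### 3.2. Shape Hessian

We need the following continuity property, proved in Sec. A.3.

**Lemma 5.** *Let $\Omega_k\rightharpoonup\Omega$ in $\mathcal M$, with $J(\Omega_k)$ bounded. Then $V(\Omega_k)\to V(\Omega)$, $Q(\Omega_k)\to Q(\Omega)$, and $J(\Omega)\le\liminf J(\Omega_k)$.*

**Proposition 6.** *At every $\Omega\in\mathcal M$, the Hessians of $Q$ and $V$ with respect to $a$ are compact. The Hessian of $J$ is*
$$\ddot J=4\pi\sum_{n\ge1}n\Big[(U^-)^2|\dot a_n|^2+(U^+)^2|\dot a_{-n}|^2\Big]+\text{a compact quadratic form}.\tag{13}$$

*Proof.* A bounded quadratic form is compact if it tends to zero along every weakly null sequence. Let $\dot a=\dot a^{(k)}\rightharpoonup0$. We drop the index $k$.

Let $F$ be one of $Q,V,U^\pm$. For small $t$, uniformly in $k$,
$$F(a+t\dot a)+F(a-t\dot a)-2F(a)=t^2\ddot F+O(t^3).$$
The left side tends to zero by Lemmas 1(c) and 5. Letting $k\to\infty$ and then $t\to0$ shows that $\ddot F\to0$.

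We turn to $J$. By linearity, $\dot U\to0$, $\dot Z\rightharpoonup0$ in $H^1_0$, and $\dot T\rightharpoonup0$ in $L^2$. The functions $df$ are uniformly bounded and tend to zero pointwise. Dominated convergence and Hardy's inequality give
$$\|fZ\|\to0,\qquad (T,fY)=o(1)\|\nabla Y\|.$$
The compactness in Lemma 1(a) gives $\|g'\dot Z\|\to0$ and $(\dot T,g'Y)=o(1)\|\nabla Y\|$. In particular, the last term of (12) tends to zero.

Let $\Pi$ be the orthogonal projection of $L^2(S)$ onto holomorphic functions. Its kernel is $\{2\partial Y:Y\in H^1_0\}$, and $\|2\partial Y\|=\|\nabla Y\|$ on $H^1_0$. The first-order case of (11) therefore becomes
$$\dot T=\Pi\dot T+o(1),\qquad 2\partial\dot Z+Uf=i\operatorname{Im}\dot T+o(1)\quad\text{in }L^2.$$
In the orthogonal basis $e^{in\zeta}$ of holomorphic functions,
$$\Pi\,\overline{e^{in\zeta}}=\frac{2nm}{\sinh2nm}e^{-in\zeta},\qquad\Pi(Ue^{in\zeta})=c_ne^{in\zeta},\qquad c_n\to U^\mp\ \text{ as }n\to\pm\infty.$$
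The first formula shows that $\Pi\overline{\dot T}\to0$. Applying $\Pi$ to the second equation then gives $\dot T=2\Pi(Uf)+o(1)$. Consequently,
$$\ddot J=\|\dot T\|^2-(\dot T,\overline{\dot T})+o(1)=4\|\Pi(Uf)\|^2+o(1),$$
and (13) follows from (3). ∎

**Corollary 7.** *Suppose that $\partial_a(J-\lambda Q-\nu V)=0$ at $\Omega\in\mathcal M$ for some $\lambda,\nu\in\mathbb R$. Then $g$ extends holomorphically across $\partial S$, so the walls are regular analytic curves.*

*Proof.* Let $P$ project onto the modes $|n|\le n_0$. For large $n_0$, Proposition 6 shows that the Hessian of the Lagrangian is coercive on $\ker P$. By the analytic implicit function theorem, all critical points $a'$ near $a$ satisfy $a'=Pa'+\Psi(Pa')$, with $\Psi$ analytic.

The translates $\tau_ta$ are critical and depend continuously on $t$. Hence $\tau_ta=\tau_tPa+\Psi(\tau_tPa)$ for small $t$, and the right side is analytic in $t$. Cauchy's estimates give $|n|^k|a_n|\le C^{k+1}k!$ for all $k$, so $a_n$ decays exponentially. ∎

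## 4. A priori estimates

### 4.1. Control of the tangent angle

The power loss controls $e^{i\theta}$, whereas compactness requires control of $\theta$.

**Lemma 8.** *Let $\Omega\in\mathcal M$ and $\beta=J/U_*^2$. If $\beta<4\pi$, then*
$$K\le\frac{64\pi\beta}{4\pi-\beta}.\tag{14}$$
*If $\Omega\in\mathcal O_\alpha$, then $K\le C_\alpha\beta$, with no restriction on $\beta$.*

*Proof.* Set $\tilde w=w/\max(U_*,|w|)$. Then $\tilde w=e^{i\theta}$ on $\partial S$ and $\|\nabla\tilde w\|^2\le\beta$.

On $\mathcal O_\alpha$, extend $e^{it}\mapsto t$ from the arc $|t|\le\alpha$ to a Lipschitz function on $\mathbb C$. Its composition with $\tilde w$ has the trace of $\theta$, so Dirichlet's principle gives the second claim.

The proof of (14) uses only that $\beta=\|\nabla w\|^2/U_*^2$. This quantity and $K$ are continuous in $(a,Z)$. We may therefore take $a$ finitely supported and $Z\in C_c^\infty$.

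Let $E$ be the set of points of the open unit disc that $\tilde w$ omits. On each boundary circle, $\tilde w$ has winding number zero about every point of the disc. Each regular value that is attained is thus attained at least twice. The area formula gives
$$2(\pi-|E|)\le\int_S|\det\nabla\tilde w|\le\beta/2,\qquad\text{so}\qquad|E|\ge\pi-\beta/4.$$

For $z\in E$, the function $\tilde w-z$ has a single-valued Lipschitz argument $\Theta_z$ on $\bar S$. On each wall, $\Theta_z$ equals $\gamma_z(\theta)$ plus a constant, where
$$\gamma_z(t)=t+\operatorname{Arg}(1-ze^{-it}),\qquad\gamma_z'(t)=\operatorname{Re}\frac1{1-ze^{-it}}>\frac12.$$
The harmonic function $\theta$ has zero flux through each wall, because $\theta_\eta=r_\xi$. The constants thus drop out of Green's formula, and
$$\frac K2\le\int_S\gamma_z'(\theta)|\nabla\theta|^2=\int_S\nabla\Theta_z\cdot\nabla\theta\le\int_S\frac{|\nabla\tilde w||\nabla\theta|}{|\tilde w-z|}.$$
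We average over $z\in E$, using $\int_E|\tilde w-z|^{-1}dz\le2\sqrt{\pi|E|}$. The result is $K\le16\pi\beta/|E|$, which implies (14). ∎

### 4.2. Control of the conformal modulus

Since $\langle\Phi'\rangle=1$, we have $V\ge4\pi m$, so $m\le b$ when $V=V_0$. The lower bound on $m$ comes from the next lemma, proved in Sec. A.4.

**Lemma 9.** *Consider a sequence in $\mathcal M$ with $V=V_0$, $J$ bounded, and $K\le C_0J/U_*^2$ for a fixed $C_0$. If $m\to0$, then $Q\to0$ and $\liminf J>0$.*

### 4.3. Identities for the vorticity

**Lemma 10.** *Let $\kappa$ be a real constant, and let $\varphi$ be the real part of a trigonometric polynomial in $\zeta$. Then*
$$2\pi Q=V-2\pi m\big[(U^+)^2+(U^-)^2\big]+\int_S\eta(\rho^2-\kappa^2)\,\omega,\tag{15}$$
$$\int_S\varphi\rho^2\omega=2\pi\big[U^+\langle\varphi\rho\rangle_+-U^-\langle\varphi\rho\rangle_-\big].\tag{16}$$

*Proof.* By Lemma 1, $\rho W\in W^{1,3/2}(S)$, and (4) gives
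$$\rho^2\omega=\partial_\eta\operatorname{Re}(\rho W)-\partial_\xi\operatorname{Im}(\rho W).$$
Multiplying by $\eta$ and integrating by parts gives (15) with $\kappa=0$. Since $p-i\omega$ is holomorphic and periodic, $\langle\omega\rangle$ does not depend on $\eta$. Hence $\int_S\eta\omega=0$, and (15) holds for all $\kappa$.

Multiplying instead by $\varphi$ gives (16). The interior term pairs $\rho W$ with the gradient of the conjugate of $\varphi$. It vanishes because $\rho W$ is divergence-free and tangent to $\partial S$. ∎

## 5. Optimal shapes

### 5.1. Existence

The following competitors are constructed in Sec. A.5.

**Lemma 11.** *(a) Every $Q_0\in[0,V_0/2\pi)$ is the flow rate of a shape in $\mathcal O_{\pi/2}$ of volume $V_0$.*

*(b) For every $M>0$ there is $b_M>0$ such that $j(Q_0)<4\pi$ whenever $b<b_M$ and $0\le Q_0\le Mb^2$.*

*(c) $K$ is unbounded on $\{\Omega\in\mathcal O:J<4\pi\}$.*

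Part (c) shows that the threshold $4\pi$ in Lemma 8 is optimal.

**Proposition 12.** *(a) If $j(Q_0)<4\pi$, problem (7) has a minimizer. This is the case when $b<b_M$ and $0\le Q_0\le Mb^2$.*

*(b) With $\mathcal O$ replaced by $\mathcal O_\alpha$, problem (7) has a minimizer for every $V_0>0$ and every $Q_0\in[0,V_0/2\pi)$.*

*Proof.* We may assume $Q_0\ne0$. Take a minimizing sequence, which exists in case (b) by Lemma 11(a). In both cases, Lemma 8 gives $K\le C_0J/U_*^2$. By Lemma 9, $m$ stays in a compact subset of $(0,b]$. By (3), $a$ is bounded in $X$.

Jensen's inequality gives
$$V_0|\langle e^{g_0}\rangle|^2=\|e^{g_0}\|^2\ge4\pi m.$$
Hence a subsequence converges weakly to some $\Omega\in\mathcal M$. The maps $\Phi$, suitably normalized, converge locally uniformly. By Hurwitz's theorem the limit is injective, and the bound $|\theta|\le\alpha$ also passes to the limit. Lemma 5 shows that $\Omega$ satisfies the constraints and is a minimizer. ∎

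**Remark 2.** In physical units, $Q_0/b^2$ is a fixed multiple of the volume transported per period divided by the squared mean width. The number $b$ is a fixed multiple of the ratio of width to wavelength. Part (a) thus covers arbitrarily large transported volumes. In part (b), $V_0/2\pi$ is the flow rate of a totally occluded channel.

### 5.2. Regularity

**Lemma 13.** *Contact-free shapes form an open subset of $\mathcal M$.*

The proof is in Sec. A.6.

**Proposition 14.** *For each $V_0$, there is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension at most $1/2$ with the following property. If $Q_0\notin\mathcal N$ and $j(Q_0)<4\pi$, then every contact-free minimizer of (7) satisfies $J'=\lambda Q'+\nu V'$ for some $\lambda,\nu$, and has analytic walls.*

*Proof.* We put $0$ in $\mathcal N$, so the minimizer is not flat. Perturbing $g_0$ by $\phi-\langle\phi\rangle$, with $\phi$ a trigonometric polynomial in $\zeta$, gives
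$$\dot V=2(\Phi',\Phi'\phi)-2V\operatorname{Re}\langle\Phi'\phi\rangle .$$
As $\phi\to1-1/\Phi'$ in $L^2$, this tends to $2\|\Phi'-1\|^2>0$. By Lemma 13, the admissible shapes of volume $V_0$ thus form an analytic hypersurface near the minimizer.

Suppose no multipliers exist. Then $Q'$ vanishes on the tangent space of this hypersurface and $J'$ does not. Some admissible curve of volume $V_0$ therefore satisfies
$$J=j(Q_0)-t+O(t^2),\qquad Q=Q_0+O(t^2).$$
By minimality, $Q\neq Q_0$ for small $t>0$. It follows that, for some integer $k$ and on one side of $Q_0$,
$$j(q)\le j(Q_0)-k^{-1}|q-Q_0|^{1/2}\qquad\text{whenever }|q-Q_0|\le1/k.$$

Fix $k$ and the side. Let $q_1<\dots<q_l$ be flow rates with this property and with $j(q_i)<4\pi$, all in an interval of length $1/k$. Summation gives $\sum_i|q_{i+1}-q_i|^{1/2}\le4\pi k$. An $\varepsilon$-separated set of such flow rates thus has $O(\varepsilon^{-1/2})$ points. Their union over $k$, both sides and countably many intervals has dimension at most $1/2$, and we include it in $\mathcal N$.

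Outside $\mathcal N$ the multipliers exist, and Corollary 7 applies. ∎

### 5.3. Uniqueness for small flow rates

At the flat channel, $\partial_mV=4\pi$. Near it, the constraint $V=V_0$ therefore defines an analytic function $m(a)$. Let $\tilde J(a)$ and $\tilde Q(a)$ be the resulting functionals. Translation invariance rules out linear terms, so
$$m=b+O(\|a\|_X^2),\qquad\tilde J=J_2+O(\|a\|_X^3),\qquad \tilde Q=Q_2+O(\|a\|_X^3),$$
with quadratic forms $J_2$ and $Q_2$. These are the classical small-amplitude forms [7, 9], and we rederive them in Sec. A.7. We label elements of $X$ by the corresponding function $g_0$ at $m=b$. Set
$$X_1=\operatorname{span}_{\mathbb R}\{\cos\zeta,\sin\zeta\},\qquad\lambda_1=\frac{8\pi\cosh^2b}{b(\sinh2b+2b)}.$$

**Lemma 15.** *The form $J_2$ is coercive on $X$. The spaces $X_1$ and $X_1^\perp$ are orthogonal for both $J_2$ and $Q_2$. The form $J_2-\lambda_1Q_2$ vanishes on $X_1$ and is coercive on $X_1^\perp$. Moreover,*
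$$q_1:=Q_2(\cos\zeta)=b\sinh^2b\;\frac{\sinh2b+2b}{\sinh2b-2b}.$$

**Proposition 16.** *For every $V_0=4\pi b$ there is $Q_*>0$ such that, for $0<Q_0<Q_*$, problem (7) has exactly one minimizer up to translation. Its walls are analytic graphs, symmetric about the channel axis and about the vertical line through a crest. In every $C^k$ norm, they are given by*
$$x_2=\pm\Big(b+\sqrt{\frac{Q_0}{b}\,\frac{\sinh2b-2b}{\sinh2b+2b}}\;\cos x_1\Big)+O(Q_0).\tag{17}$$
*The function $j$ is analytic on $[0,Q_*)$, and $j(Q_0)=\lambda_1Q_0+O(Q_0^2)$.*

*Proof.* **Localization.** For small $\varepsilon$, the shapes $a=\varepsilon\cos\zeta$ are admissible by Lemma 13. They show that $j(Q_0)\le(\lambda_1+o(1))Q_0$ as $Q_0\downarrow0$. Minimizers therefore exist, by Proposition 12.

Consider any family of minimizers as $Q_0\downarrow0$. Lemma 8 gives $K=O(Q_0)$. Since $J\to0$, Lemma 9 bounds $m$ from below. Hence $\|a\|_X^2=O(Q_0)$ by (3), and $m\to b$.

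Lemma 15 now gives $J\ge\lambda_1Q_0-O(Q_0^{3/2})$, so $J/Q_0\to\lambda_1$. Also,
$$\tilde Q'(a)a=2Q_0+O(Q_0^{3/2})\ne0,\qquad \tilde J'(a)a=2J+O(Q_0^{3/2}).$$
The minimizers are interior points of $\mathcal O$. Each is thus a critical point of $\tilde J-\lambda\tilde Q$, with $(a,\lambda)\to(0,\lambda_1)$.

**Reduction.** By Lemma 15 and the implicit function theorem, all critical points near $(0,\lambda_1)$ have the form $a=e+\Psi(e,\lambda)$ with $e\in X_1$. Here $\Psi$ is analytic, takes values in $X_1^\perp$, and is $O(\|e\|_X^2)$.

The functionals are invariant under translations and under the reflections $g(\zeta)\mapsto\overline{g(\pm\bar\zeta)}$. For the reflections, this is seen by replacing $W$ with $\overline{W(\pm\bar\zeta)}$ in Lemma 2. By uniqueness, $\Psi$ commutes with all these symmetries.

After a translation, $e=\varepsilon\cos\zeta$ with $\varepsilon>0$. The value of $\tilde J-\lambda\tilde Q$ at $e+\Psi(e,\lambda)$ is analytic in $(\varepsilon,\lambda)$. It is even in $\varepsilon$, by a half-period translation, and it equals
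$$q_1(\lambda_1-\lambda)\varepsilon^2+O(\varepsilon^4).$$
Its nonzero critical points in $\varepsilon$ therefore form a single analytic curve $\lambda=\Lambda(\varepsilon^2)$. Along this curve, $\tilde Q$ and $\tilde J$ are analytic functions of $\varepsilon^2$, with
$$\tilde Q=q_1\varepsilon^2+O(\varepsilon^4),\qquad\tilde J=\lambda_1q_1\varepsilon^2+O(\varepsilon^4).$$
The constraint $\tilde Q=Q_0$ determines $\varepsilon$. This proves uniqueness and the claims about $j$.

**Shape.** Both reflections fix $\cos\zeta$, so they fix the minimizer. Its walls are analytic by Corollary 7. Differentiating $\tau_t\Psi(e,\lambda)=\Psi(\tau_te,\lambda)$ repeatedly in $t$ shows that $\Psi=O(\varepsilon^2)$ in every Sobolev norm. Hence $\Phi=\zeta+\varepsilon\sin\zeta+O(\varepsilon^2)$ in $C^k(\bar S)$, which gives (17). ∎

## 6. Conclusions

The power loss and flow rate of a Stokesian peristaltic pump are analytic functions on a Hilbert space of finite-energy shapes, and their derivatives of all orders can be computed on a fixed strip. This structure yields global minimizers in a range that includes large amplitudes, and identifies the unique minimizer at small flow rates.

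Several questions remain open. We have not decided whether (7) has a minimizer in $\mathcal O$ when $j\ge4\pi$. Outside the range of Proposition 16, we have not excluded self-contact of optimal walls, nor shown that the exceptional flow rates of Proposition 14 are absent. The regularity of minimizers in $\mathcal O_\alpha$ that saturate the angle bound is also open.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

(a) The mean value property bounds $d^2|f|^2$ by $\pi^{-1}$ times the integral of $|f|^2$ over the disc of radius $d$. This gives the pointwise claims. Hardy's inequality $\|Y/d\|\le2\|\nabla Y\|$ gives the bound on $fY$. Compactness follows from Rellich's theorem, since $f$ is an $L^2$ limit of trigonometric polynomials.

(b) For $Y\in C_c^\infty$, we have $\|\mathcal DY\|=\|2\partial(e^{i\theta}Y)\|=\|\nabla(e^{i\theta}Y)\|$. Also $\|\nabla Y\|\le\|\nabla(e^{i\theta}Y)\|+\|g'e^{i\theta}Y\|$. Apply (a) to the last term and conclude by density.

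(c) In the variables $(\xi,y)$,
$$g_0=\sum a_ne^{in\xi}e^{-m(|n|+ny)}.$$
Let $m$ be complex with $\operatorname{Re}m>0$. By Parseval's identity and the Cauchy–Schwarz inequality, the norms $\|g_0\|_{H^1}$ and $\|(1-|y|)\partial_\xi g_0\|_\infty$ are at most $C\|a\|_X$, locally uniformly in $m$. The partial sums are holomorphic in $m$ and converge locally uniformly. The linear map $a\mapsto g_0$ is therefore holomorphic in $m$ for both norms. With (a), this proves the claims about $g'$ and $\mathcal D$.

For $p\ge2$, the Trudinger inequalities give
$$\|f\|_{L^p(S)}+\|f\|_{L^p(\partial S)}\le C\sqrt p\,\|f\|_{H^1}.$$
Hence the series $\sum f^k/k!$ converges in both $L^p$ spaces, uniformly on bounded subsets of $H^1$. Each term is a bounded polynomial map, and it takes weak convergence to strong convergence by compact embedding. The remaining claims follow from (2). ∎

### A.2. Proof of Lemma 2

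Define $\mathbb A:H^1_0\times L^2\times\mathbb R\to L^2\times H^{-1}\times\mathbb R$ by
$$\mathbb A(Z,T,\sigma)=\big(\mathcal DZ-i\operatorname{Im}T+\sigma\rho,\ \mathcal D^*T,\ (T,\rho)\big).$$
For $g=0$, this is the Stokes system with prescribed divergence in a flat channel, where $\sigma$ absorbs the mean of the divergence. It is then an isomorphism. By Lemma 1(a), the general $\mathbb A$ is a compact perturbation of this operator, so it is Fredholm of index zero.

Note that $\mathcal D^*T=-2\rho\,\bar\partial(T/\rho)$. In particular, $\mathcal D^*\rho=0$. Suppose that $\mathbb A(Z,T,\sigma)=0$. Pairing the first component with $\rho$ gives $\sigma=0$, and pairing it with $T$ gives $\operatorname{Im}T=0$. Then $Z=0$ by Lemma 1(b). The function $T/\rho$ is real and holomorphic, hence constant, and $(T,\rho)=0$ forces $T=0$. Thus $\mathbb A$ is an isomorphism, and it depends analytically on $\Omega$.

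Problem (5) is $\mathbb A(Z,T,\sigma)=(-\mathcal DU,0,0)$. Here $\sigma=0$, because $(\mathcal DU,\rho)=\int_SU\rho_\xi=0$. Problem (8) is solved in the same way.

For solenoidal $Y\in H^1_0$, we have $(\mathcal DW,\mathcal DY)=(T,\mathcal DY)=0$. With Lemma 1(b), this gives the minimizing property and its uniqueness.

For any $W\in U+H^1_0$, the field $w$ differs from $e^{i\theta}U$ by an element of $H^1_0$. Hence
$$\int_S\det\nabla w=\int_S\det\nabla(e^{i\theta}U)=-\int_SUU_\eta\theta_\xi=0.$$
It follows that $\|2\partial w\|=\|2\bar\partial w\|=\|\nabla w\|$. For divergence-free $u$, the dissipation is $\int_\Omega|2\bar\partial u|^2=\|2\bar\partial w\|^2$. This proves the formula for $J$.

Finally, $-\int_\Omega u_1=\int_S\nabla(\operatorname{Re}\Phi)\cdot\rho W$. The function $\operatorname{Re}\Phi-\xi$ is periodic, and $\rho W\in W^{1,3/2}$ is divergence-free and tangent to $\partial S$. The integral therefore equals $(\rho,W)$. ∎

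### A.3. Proof of Lemma 5

For a stream function $\chi$, write $\nabla^\perp\chi=\chi_\eta-i\chi_\xi$.

We first show that every solenoidal $Y\in H^1_0$ is an $H^1$ limit of compactly supported solenoidal fields. We have $\rho Y=\nabla^\perp\chi$, with $\chi$ single-valued and constant on each wall. Near one wall, normalize that constant to zero.

By Lemma 1(a), $d|g'|\le1$ near the wall. Along a vertical line, we thus have $\rho(t)\le(d/t)\rho(d)$ at distances $0<t<d$. Consequently,
$$\frac{|\chi|}{\rho d^2}\le\frac1d\int_0^d\frac{|Y(t)|}t\,dt,$$
and the right side is in $L^2$ by two applications of Hardy's inequality. Now multiply $\chi$ by a cutoff that vanishes for $d<\delta$ and equals one for $d>2\delta$. The change in $\nabla Y$ is supported in $d\le2\delta$ and is bounded by
$$C\big(|\nabla Y|+|Y|/d+|\chi|/(\rho d^2)\big).$$
It tends to zero in $L^2$ as $\delta\to0$, which proves the claim.

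By Lemma 1(b), the solutions $W_k$ are bounded in $H^1$. Let $W_*$ be a weak limit point. Then $W_*\in U+H^1_0$ by Lemma 1(c). Since $g_k'\to g'$ locally uniformly, $\mathcal D_kW_k\rightharpoonup\mathcal DW_*$ along the subsequence. So $W_*$ is solenoidal and $\|\mathcal DW_*\|^2\le\liminf J(\Omega_k)$ along it.

Let $Y=\rho^{-1}\nabla^\perp\chi\in H^1_0$ be compactly supported. The same function $\chi(\xi,y)$ defines solenoidal fields $Y_k$ for $\Omega_k$, and $\mathcal D_kY_k\to\mathcal DY$ in $L^2$. Hence $(\mathcal DW_*,\mathcal DY)=0$. By density, $W_*$ is the minimizer $W$. The conclusions follow from (6) and Lemma 1(c). ∎

### A.4. Proof of Lemma 9

Assume $m\le1$. Set $\delta=\sqrt J/U_*$, which is bounded, so that $K\le C\delta^2$. All constants below are independent of $m$.

**Velocity.** The function $U$ is harmonic and has the trace of $|w|$, so $\|\nabla U\|\le\sqrt J$. Hence $U=U_*(1+O(\delta))$ and $\|\mathcal DU\|\le C\delta U_*$. Lemma 1(b) gives $\|\nabla Z\|\le C\delta U_*$.

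We combine Poincaré's inequality with
$$\sup_\xi\int|Z|^2d\eta\le\frac1{2\pi}\|Z\|^2+2\|Z\|\|\nabla Z\|$$
to obtain
$$\|Z\|+\sup_\xi\int|Z|\,d\eta\le Cm\delta U_*.$$

**Conformal factor.** Integrating $\operatorname{Re}\mathcal DW=0$ in $\eta$ gives
$$\frac d{d\xi}\int(Ur+\operatorname{Re}Z)\,d\eta=-\int\operatorname{Re}(g'Z)\,d\eta .$$
The right side has $L^1$ norm at most $\sqrt K\|Z\|\le Cm\delta U_*$. The $U$-weighted vertical mean of $r$ is therefore $r_0+O(\delta)$, for a constant $r_0$.

Cut $S$ into rectangles of height $2m$ and width between $m$ and $2m$. On each rectangle, rescaled to unit size, Poincaré's inequality gives $\|r-r_0\|_{H^1}\le C\delta$. We apply the Trudinger inequalities on each rectangle, and Jensen's inequality for the lower bounds. This gives
$$U^\pm=e^{r_0+O(\delta)},\qquad V_0=4\pi m\,e^{2r_0+O(\delta)},\qquad\langle r\rangle=r_0+O(\delta),\qquad\|\rho-U_*\|\le C\delta\sqrt m\,U_*.$$

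**Conclusion.** The product $mU_*^2$ is thus bounded above and below. As $m\to0$, we get $U_*\to\infty$ and $\delta\to0$. Then $\|\rho-U_*\|+\|W-U_*\|\to0$, and $Q\to0$ by (6).

Suppose that also $J\to0$ along a subsequence. By Parseval's identity,
$$\int_0^{2\pi}|g'(\xi)|^2d\xi\le\frac K{2m}\le\frac{CJ}{mU_*^2}\to0 .$$
The oscillation of $g$ on the line $\eta=0$ then tends to zero. Hence $1=|\langle e^g\rangle|=e^{r_0}(1+o(1))\to\infty$, which is a contradiction. ∎

### A.5. Proof of Lemma 11

**Part (a).** For $0<\varepsilon\le b$, take the channel $|x_2|<B(x_1)$, where $B=b+(b-\varepsilon)\cos x_1$. It has volume $V_0$ and lies in $\mathcal O_{\pi/2}$. The stream function
$$-\frac{U^+B}{2\sqrt{1+B'^2}}\Big(\frac{x_2^3}{B^3}-\frac{x_2}B\Big)$$
satisfies the wall conditions, and its second derivatives are $O(1/B)$. Hence $\int_\Omega|\nabla u|^2=J\le C/\varepsilon$.

The flux $F=\int u_1dx_2=Q-V_0/2\pi$ does not depend on $x_1$. For $|x_1-\pi|\le\sqrt\varepsilon$, we have $B\le C\varepsilon$, so
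$$|F|\le C\varepsilon+C\varepsilon^{3/2}\Big(\int|\nabla u|^2dx_2\Big)^{1/2}.$$
Averaging over these $x_1$ gives $|F|\le C\varepsilon^{3/4}$. The flow rate is continuous in $\varepsilon$, vanishes at $\varepsilon=b$, and tends to $V_0/2\pi$ as $\varepsilon\to0$. This proves (a).

**Parts (b) and (c).** Put $H=2b$. We choose $R$ large, then $\varepsilon$ small depending on $R$, and then $H$ small depending on both. Constants $C$ are absolute, while $C'$ may depend on $R$ and $\varepsilon$.

*The shapes.* Shift the strip to $0<\eta<h$, where $h=2m$. For $\varepsilon^2/2R\le\delta\le\varepsilon$, define
$$\Phi'=\Big(\frac{1-e^{i\zeta-H\varepsilon}}{1-e^{i\zeta-H\delta}}\Big)^2.$$
This is flat for $\delta=\varepsilon$. Set
$$N_t=\cosh(\eta+Ht)-\cos\xi,\qquad\kappa=e^{-H(\varepsilon-\delta)},\qquad\gamma=\cosh H\varepsilon-\cosh H\delta .$$
Then $\rho=\kappa N_\varepsilon/N_\delta\ge\kappa$, and
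$$\langle N_\delta^{-1}\rangle=\frac1{\sinh(\eta+H\delta)},\qquad\int_{\eta>\eta_0}N_\delta^{-2}=\frac\pi{\sinh^2(\eta_0+H\delta)}.\tag{18}$$

We also use the variable $z=\zeta/H$, with $x=\operatorname{Re}z\in[-\pi/H,\pi/H]$. For $\eta\le2H$, we have $0\le\rho-\kappa\le C'/(1+x^2)$. The condition $V=V_0=2\pi H$ thus determines $h=H+O(C'H^2)$, continuously in $\delta$. By (18),
$$1\le U^\pm/\kappa\le1+CHR.$$

*Power loss.* The function $\psi_0=\kappa(\eta+\gamma\sinh\eta/N_\delta)$ satisfies $\psi_0=0$ and $\partial_\eta\psi_0=\rho$ on $\eta=0$. Direct differentiation gives
$$\frac{\Delta\psi_0}\rho=-2\,\frac\gamma{N_\varepsilon}\,\frac{\sinh H\delta}{N_\delta},\qquad\text{and}\qquad 0\le\frac\gamma{N_\varepsilon}\le\Big(\frac{H\varepsilon}{\eta+H\varepsilon}\Big)^2.$$
By (18), the density $\sinh^2(H\delta)/N_\delta^2$ has mass $\pi$ on $\eta>0$. At least $\pi/5$ of this mass lies in $\eta>H\delta$, where $(\gamma/N_\varepsilon)^2\le1-\delta/2\varepsilon$. Therefore
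$$\int_{\eta>0}(\Delta\psi_0/\rho)^2\le4\pi-\frac\delta\varepsilon\le4\pi-\frac\varepsilon{2R}.$$

Let $\chi$ be a fixed smooth function of $\eta/H$, equal to $0$ below $1/4$ and to $1$ above $1/2$. Define
$$\psi=(1-\chi)U^-\psi_0+\chi\big(U^-\kappa h+U^+(\eta-h)\rho\big).$$
The field $\rho^{-1}\nabla^\perp\psi$ is solenoidal and lies in $U+H^1_0$. Lemma 2 gives $J\le\|\Delta\psi/\rho\|^2$.

For $1/4\le\operatorname{Im}z\le2$, the function $H^2/N_\delta$ and its first two $z$-derivatives are bounded by $C/(1+x^2)$. In this region, $(\psi-U^-\kappa\eta)/H$ and its first two $z$-derivatives are thus bounded by $C\varepsilon/(1+x^2)+CHR$. It follows that
$$J\le(1+CHR)^2\Big(4\pi-\frac\varepsilon{2R}\Big)+C\varepsilon^2+CHR^2<4\pi$$
for all the values of $\delta$ considered.

*Flow rate.* Take $\delta=\varepsilon^2/2R$, and let $E=\int_S(\rho^2-\kappa^2)$. Since $\rho-\kappa\ge\kappa\gamma/N_\delta$, formula (18) gives
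$$E\ge\|\rho-\kappa\|^2\ge H^2R^2.$$
We apply (15), with $\eta-h/2$ in place of $\eta$. Using $\|\rho\omega\|^2=J<4\pi$ and $\|(\rho^2-\kappa^2)/\rho\|^2\le E$, we obtain
$$2\pi Q\ge E-CH^2R-CH\sqrt E\ge H^2R^2/2.$$
By continuity in $\delta$, the family attains every flow rate in $[0,H^2R^2/4\pi]$.

*Injectivity.* As $H\to0$, $\Phi'$ converges to
$$\Phi_\infty'(z)=\Big(\frac{z+i\varepsilon}{z+i\delta}\Big)^2,$$
locally uniformly in $\operatorname{Im}z\ge0$ and uniformly in $\delta$. For $\delta<\varepsilon$, substitute $z+i\delta=i(\varepsilon-\delta)e^s$, with $|\operatorname{Im}s|<\pi/2$. Then $d\Phi_\infty/ds=2i(\varepsilon-\delta)(1+\cosh s)$, and $\operatorname{Re}(1+\cosh s)>0$. So $\Phi_\infty$ is injective on $\operatorname{Im}z>-\delta$, and the mean of $\Phi'_\infty$ over any segment there is nonzero.

If $\Phi$ were not injective, $\Phi'$ would have mean zero over some segment. We have
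$$|\Phi'-1|\le\frac{C'}{1+\operatorname{dist}(\operatorname{Re}z,\,2\pi\mathbb Z/H)}.$$
After a shift by a period, that segment must therefore lie in a compact set of the $z$-plane that is independent of $H$. This is impossible for small $H$, by the convergence to $\Phi'_\infty$. The shapes are thus admissible, and (b) follows by taking $R^2\ge\pi M$.

For (c), take $\delta=\varepsilon^2/2R$. Fatou's lemma gives
$$\liminf_{H\to0}K\ge\int_{0<\operatorname{Im}z<1}\frac{4(\varepsilon-\delta)^2}{|z+i\varepsilon|^2|z+i\delta|^2}\ge\frac1C\log\frac\varepsilon\delta,$$
which is unbounded as $R\to\infty$. ∎

### A.6. Proof of Lemma 13

We use a local form of Becker's univalence criterion [2]. By Lemma 1, there is $d_0>0$ such that $d|g'|\le\frac1{10}$ for $d\le3d_0$, for all shapes close to the given one.

Let $\zeta_1,\zeta_2$ lie within $d_0$ of the lower wall, with $0<s=|\zeta_1-\zeta_2|\le d_0$. Join them by the polygon through $\zeta_1+is$ and $\zeta_2+is$, and set $g_*=g(\zeta_1+is)$. On the middle segment, $|g-g_*|\le\frac1{10}$. At $\zeta_j+it$, we have $|g-g_*|\le\frac1{10}(1+\log(s/t))$. Integrating $e^{g-g_*}-1$ along the polygon gives
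$$\big|e^{-g_*}(\Phi(\zeta_2)-\Phi(\zeta_1))-(\zeta_2-\zeta_1)\big|\le s(e^{1/10}-1)+2s\big(\tfrac{10}9e^{1/10}-1\big)<s .$$
Hence $\Phi(\zeta_1)\ne\Phi(\zeta_2)$. The upper wall is treated in the same way. In the interior, uniform local injectivity follows from the locally uniform convergence of $\Phi'$.

Now let $\Omega_k\to\Omega$, with $\Omega$ contact-free. By Lemma 1(c) and Morrey's inequality, $\Phi_k\to\Phi$ uniformly on $\bar S$, after normalizing the additive constants. Two distinct points with the same image under $\Phi_k$ would therefore have to approach each other. This contradicts the uniform local injectivity. ∎

### A.7. Proof of Lemma 15

Take $m=b$, let $r_1=\operatorname{Re}g_0$, and let $\omega_1$ be the part of $\omega$ that is linear in $a$. We have $r=r_1-\log|\langle e^{g_0}\rangle|$, where the constant is of second order. This constant cancels when (15) is expanded with $\kappa=1$. We obtain
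$$J_2=\|\omega_1\|^2,\qquad2\pi Q_2=2\|r_1\|^2-b\int_{\partial S}r_1^2+2\int_S\eta\,r_1\omega_1 .$$
The function $\omega_1$ is the real part of a periodic holomorphic function. It is determined by the linearization of (16),
$$\int_S\varphi\,\omega_1=2\pi\big[\langle\varphi r_1\rangle_+-\langle\varphi r_1\rangle_-\big].$$

Put $t=nb$, $\mathsf s=\sinh t$ and $\mathsf c=\cosh t$. The integrals over $|\eta|<b$ that we need are
$$\int\cosh^2n\eta=\frac{\mathsf{sc}+t}n,\qquad\int\sinh^2n\eta=\frac{\mathsf{sc}-t}n,\qquad\int\eta\sinh n\eta\cosh n\eta=\frac{t(\mathsf s^2+\mathsf c^2)-\mathsf{sc}}{2n^2}.$$
They give the following values.

| $g_0$ | $\omega_1$ | $J_2$ | $Q_2$ |
|---|---|---|---|
| $\cos n\zeta$ | $\dfrac{2n\,\mathsf{sc}}{\mathsf{sc}-t}\sinh n\eta\cos n\xi$ | $\dfrac{4\pi n\,\mathsf s^2\mathsf c^2}{\mathsf{sc}-t}$ | $b\,\mathsf s^2\,\dfrac{\mathsf{sc}+t}{\mathsf{sc}-t}$ |
| $-i\sin n\zeta$ | $\dfrac{2n\,\mathsf{sc}}{\mathsf{sc}+t}\cosh n\eta\cos n\xi$ | $\dfrac{4\pi n\,\mathsf s^2\mathsf c^2}{\mathsf{sc}+t}$ | $b\,\mathsf c^2\,\dfrac{\mathsf{sc}-t}{\mathsf{sc}+t}$ |

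These modes and their quarter-wavelength translates form an orthogonal basis of $X$. They are orthogonal for $J_2$ and $Q_2$ as well, by their dependence on $\xi$ and their parity in $\eta$. On each of them, $K=2\pi n\,\mathsf{sc}\le J_2$. Hence $J_2$ is coercive, by (3).

The ratios $4\pi Q_2/(b^2J_2)$ for the two rows are
$$R_1(t)=\frac{\tanh t}t+\frac1{\mathsf c^2},\qquad R_2(t)=R_1(t)-\frac{t(\mathsf s^2+\mathsf c^2)-\mathsf{sc}}{t\,\mathsf s^2\mathsf c^2}<R_1(t).$$
The function $R_1$ is strictly decreasing. The ratio therefore equals $R_1(b)=4\pi/(b^2\lambda_1)$ on $X_1$. On all other modes, it is at most $\max(R_2(b),R_1(2b))<R_1(b)$. This proves the lemma. ∎
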